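# A short proof of Langevin convergence for mixture locally smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2023, Theorem 1) states a polynomial bound on the number of steps that the unadjusted Langevin algorithm needs to reach accuracy $\epsilon$ in Kullback–Leibler (KL) divergence. The potential is mixture locally smooth and dissipative, and the target satisfies a Poincaré inequality. We derive this bound, without its logarithmic factor, from one entropy inequality and one moment estimate. The printed statement needs correction: it fails when the gradient may grow super-linearly, and it fails for some initial laws of finite KL divergence. We prove it for all exponents for which it can hold, under an initial moment bound that the original argument also uses. For the other exponents, the same proof gives the same bound for a safeguarded algorithm that agrees with the unadjusted one with probability at least $1-\epsilon$.

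## 1 Introduction

Many statistical computations require a sample from a density
$$\nu(x)=e^{-U(x)}\Big/\int_{\mathbb R^d}e^{-U(y)}\,dy$$
whose potential $U$ is continuously differentiable. This density is invariant for the Langevin diffusion
$$dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
The unadjusted Langevin algorithm (ULA) is the Euler scheme
$$x_{k+1}=x_k-\eta\nabla U(x_k)+\sqrt{2\eta}\,\xi_k, \tag{2}$$
where the $\xi_k$ are standard Gaussian vectors, independent of each other and of $x_0$. We write $p_k$ for the law of $x_k$ and $H$ for KL divergence.

One approach to non-convex potentials differentiates $H$ along an interpolation of (2), following Vempala and Wibisono (2019). When there is no log-Sobolev inequality, it requires a moment-weighted comparison of $H$ with Fisher information, and then the solution of a nonlinear recursion. This is the route of Erdogdu and Hosseinzadeh (2021) and Nguyen (2022, 2023). Related guarantees for tamed schemes are due to Lytras and Mertikopoulos (2024).

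Another approach compares (2) with (1) by Girsanov's theorem, as in Dalalyan (2017). Chewi et al. (2021) use it for globally Hölder gradients under a Poincaré inequality, assuming a finite initial Rényi divergence. In that setting their conclusion is stronger than ours, but their proof needs exponential moments of the discretization error and a modified target. Altschuler and Chewi (2024) and Lytras and Ntousis (2026) obtain KL bounds from a weak triangle inequality. Their non-convex results assume a log-Sobolev inequality, a locally Lipschitz gradient and a finite initial $\chi^2$ divergence.

Our subject is Theorem 1 of Nguyen (2023). Let $\alpha$ be the smallest Hölder exponent of the gradient, $m$ its growth exponent, $\beta$ the dissipativity exponent and $1/\gamma$ the Poincaré constant, all defined in Section 2. Put
$$K_0=\left(\frac{d^{\lceil (m+2)/\beta\rceil(m+2)}}{\gamma\,\epsilon^{m+1}}\right)^{1+1/\alpha}\epsilon^{-1/\alpha}. \tag{3}$$
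The theorem asserts that, if $H(p_0|\nu)<\infty$, then ULA reaches $H(p_K|\nu)\le\epsilon$ with $K$ of order $K_0$ times a further power of $d$ and a power of $\log(H(p_0|\nu)/\epsilon)$. We obtain three results.

First, for $m\le1$, ULA needs only $O(K_0)$ steps, provided that
$$\mathbb E|x_0|^{m+2}=O\big(d^{\lceil(m+2)/\beta\rceil}\big). \tag{4}$$
The original proof uses this moment bound at every step, including step zero, and obtains it from a Gaussian start. We do not need $H(p_0|\nu)<\infty$.

Second, for $m>1$, the bound $O(K_0)$ holds from a Gaussian or similar start if exceptionally large gradients are replaced. ULA itself then converges in total variation.

Third, the theorem is false as printed. For every $m>1$ there is a potential satisfying its hypotheses for which the KL divergence of ULA blows up. For $m=1$, finite initial KL divergence alone does not give the stated rate.

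Our proof follows the Girsanov approach. Its main step is Lemma 1, which bounds the final KL divergence by a *logarithmic* moment of the initial density and the mean squared drift error. We apply it once, to the whole run. No Fisher information, transport inequality or recursion for $H$ is needed, and no lemma of Nguyen (2023) is used.

Several ingredients are borrowed. The weak triangle inequality is the one mentioned above. The reweighting in Lemma 1 is a smooth form of the truncation of initial densities in Cattiaux et al. (2007, Section 5). Applying Girsanov's theorem to a shifted path goes back to Arnaudon et al. (2006). The moment estimate adapts the exponential Lyapunov argument of Durmus and Moulines (2017) and Brosse et al. (2019). Our contribution is the form of Lemma 1 and the way these tools are combined.

Section 2 lists the assumptions and Section 3 states the main result. Section 4 treats super-linear growth, Section 5 gives the two counterexamples, and Section 6 concludes. The proofs of the lemmas and theorems are in the appendices.

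## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ and $y_+=\max(y,0)$. Divergences are defined in Appendix A. The following assumptions hold throughout.

**Assumption 1** (mixture local smoothness). For some $\ell\ge0$, $0<\alpha=\alpha_1\le\dots\le\alpha_N\le1$ and $L_i>0$, and all $x,y$,
$$|\nabla U(x)-\nabla U(y)|\le(1+|x|^\ell+|y|^\ell)\sum_{i=1}^NL_i|x-y|^{\alpha_i}.$$

**Assumption 2** (dissipativity). For some $\beta\ge1$ and $a,b>0$, and all $x$, we have $\langle\nabla U(x),x\rangle\ge a|x|^\beta-b$.

**Assumption 3** (Poincaré inequality). For some $\gamma\in(0,1]$ and all smooth $\phi$, we have $\operatorname{Var}_\nu\phi\le\gamma^{-1}\mathbb E_\nu|\nabla\phi|^2$.

**Remark 1.** The original bound is printed with $\gamma$ in the numerator. Since Assumption 3 remains true when $\gamma$ decreases, this must be read as $1/\gamma$, which is how that paper applies it in its Section 4. If the inequality holds with $\gamma>1$, our result with $\gamma=1$ already gives the printed dependence.

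Set $m=\ell+\alpha_N$ and $\bar\beta=\min(\beta,2)$. Applying Assumptions 1 and 2 at the unit vector opposite to $\nabla U(0)$ gives $|\nabla U(0)|\le b+3\sum_iL_i$. Hence there is a constant $L\ge\max(1,a)$ with
$$|\nabla U(x)|\le L(1+|x|)^m. \tag{5}$$
Together with Assumption 2, this forces $\beta\le m+1$.

Constants $c,C,C_1,\dots$ are positive and depend only on $L$, the parameters in Assumptions 1 and 2, and a moment order $r$. They do not depend on $d,\gamma,\eta,p_0$ or the accuracy $\epsilon\in(0,1]$.

## 3 Convergence under a Poincaré inequality

### 3.1 Two estimates

The first estimate concerns any process of the form
$$dZ_t=(u_t-\nabla U(Z_t))\,dt+\sqrt2\,dB_t, \tag{6}$$
where $Z$ and $u$ are progressively measurable for a filtration in which $B$ is a Brownian motion.

**Lemma 1.** *If $Z_0$ has density $f$ with respect to $\nu$, then for every $S>0$,*
$$H(\operatorname{Law}Z_S\,|\,\nu)\le2\,\mathbb E\log\big(1+e^{-2\gamma S}f(Z_0)\big)+\frac12\,\mathbb E\int_0^S|u_t|^2\,dt.$$

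*Proof.* See Appendix B.1.

The second estimate controls the iterates. With Section 4 in mind, we state it for the chain
$$x_{k+1}=x_k-\eta g(x_k)+\sqrt{2\eta}\,\xi_k. \tag{7}$$
Call a measurable drift $g$ *admissible* if, for all $x$,
$$\langle g(x),x\rangle\ge a|x|^{\bar\beta}-a-b,\qquad |g(x)|\le L(\eta^{-1/2}+|x|). \tag{8}$$
When $m\le1$ and $\eta\le1$, the drift $g=\nabla U$ is admissible by Assumption 2 and (5).

**Lemma 2.** *Let $g$ be admissible, $\eta\le1/d$, $K\eta^2\le1$ and $r\ge1$. Then for all $k\le K$,*
$$\|x_k\|_r\le C\big(\|x_0\|_r+d^{1/\bar\beta}\big).$$

*Proof.* See Appendix B.2.

### 3.2 Main result

Given $r>m+1$ with $\|x_0\|_r<\infty$, define
$$R=\max\{d^{1/\bar\beta},\|x_0\|_r\},\quad \theta=\frac{m+1}{r-m-1},\quad T=\frac{C_1}{\gamma}\Big(\frac{R^r}{\epsilon}\Big)^{\theta},\quad D=C_2R^{2\ell+2\alpha}. \tag{9}$$
The constants $C_1,C_2\ge1$ are chosen in the proof.

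**Theorem 1.** *Let $m\le1$. If*
$$0<\eta\le\Big(\frac{\epsilon}{2TD}\Big)^{1/\alpha},\qquad K=\lceil T/\eta\rceil, \tag{10}$$
*then ULA satisfies $H(p_K|\nu)\le\epsilon$. For the largest such $\eta$,*
$$K\le C\Big(\frac{R^{r\theta}}{\gamma\,\epsilon^{\theta}}\Big)^{1+1/\alpha}R^{2+2\ell/\alpha}\,\epsilon^{-1/\alpha}. \tag{11}$$
*In particular, under (4), the choice $r=m+2$ gives $K=O(K_0)$.*

*Proof.* See Appendix B.3.

The Gaussian start $N(0,I/L)$ satisfies (4). It also allows $r$ to be arbitrarily large, which brings the exponent of $1/\epsilon$ in (11) arbitrarily close to $1/\alpha$.

## 4 Extended result

For $m>1$ we use a simple form of taming (compare Brosse et al., 2019):
$$g_\eta(x)=\begin{cases}\nabla U(x)&\text{if }|\nabla U(x)|\le L(\eta^{-1/2}+|x|),\\ Lx&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $m>1$ and $r=4m$. Choose $\eta$ and $K$ as in (10), with $D$ replaced by $D'=C_3R^{2m(1+\alpha)}$ for a sufficiently large constant $C_3$. Run (7) with $g=g_\eta$.*

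1. *The law of $x_K$ satisfies $H(p_K|\nu)\le2\epsilon$.*
2. *With probability at least $1-\epsilon$, the chain agrees through step $K$ with ULA run from the same $x_0$ with the same noise. The output of ULA is therefore within $\epsilon+\sqrt\epsilon$ of $\nu$ in total variation.*
3. *If $\|x_0\|_{4m}=O(d^{1/\bar\beta})$, as for the Gaussian start, then the largest permitted $\eta$ gives $K=O(K_0)$.*

*Proof.* See Appendix C.

If $m>1$ but $\nabla U$ in fact grows at most linearly, then $g_\eta=\nabla U$ once $L$ is large enough. In that case part 1 applies to ULA itself.

## 5 Applications

We apply the theorems to two potentials on $\mathbb R$, which also show why the original statement must be corrected. Both potentials are convex, so Assumption 3 holds (Bobkov, 1999).

**Example 1** (light tails). Fix any exponents with $m>1$ and $1\le\beta\le m+1$, and let $U(x)=|x|^{m+1}/(m+1)$. Assumption 2 holds with $a=b=1$. Assumption 1 holds because, with $M=\max(|x|,|y|)$,
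$$|U'(x)-U'(y)|\le mM^{m-1}|x-y|\le2mM^\ell|x-y|^{\alpha_N}.$$
Thus Theorem 2 applies. We show that ULA from the Gaussian start nevertheless satisfies
$$\inf_{K\ge1/\eta}H(p_K|\nu)\longrightarrow\infty\qquad(\eta\to0). \tag{12}$$
The mechanism is that of Hutzenthaler et al. (2011).

Let $\eta\le1$, $\kappa=(m+1)/2>1$ and $\rho=(4/\eta)^{2/(m-1)}$. If $|x_k|\ge\rho$ and $|\xi_k|\le1$, then
$$|x_{k+1}|\ge\eta|x_k|^m-|x_k|-\sqrt2\ge4|x_k|^\kappa-|x_k|-\sqrt2\ge|x_k|^\kappa.$$
The event that $|x_0|\ge\rho$ and $|\xi_k|\le1$ for all $k<K$ has probability at least $e^{-C\rho^2-K}$. Hence
$$\mathbb E|x_K|\ge\exp(\kappa^K\log\rho-C\rho^2-K).$$
For $K\ge1/\eta$ we have $4^{2/(m-1)}\le\rho\le(4K)^{2/(m-1)}$. The right side therefore tends to infinity as $\eta\to0$, uniformly in such $K$. Inequality (13) below, with $\phi(x)=|x|$, gives (12).

The original theorem takes $K\eta>1$ and $\eta\to0$ as $\epsilon\to0$, so (12) contradicts it. The discrepancy arises in its moment lemma, which is computed with the generator of the diffusion and then applied to the discrete chain.

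**Example 2** (linear tails). Let $U(x)=\sqrt{1+x^2}$, with $\ell=0$ and $N=\alpha=\beta=m=1$. Under (4), Theorem 1 gives $K=O(\epsilon^{-5})$.

Now take $p_0(x)\propto(1+|x|)^{-13/6}$. This density is bounded and has a finite first moment, so $H(p_0|\nu)<\infty$. Let $\eta\le1$ and $s\ge\max(K,1)$. Since $|U'|\le1$, we have $|x_K|\ge|x_0|-s-|G|$, where $G\sim N(0,2K\eta)$ is independent of $x_0$. As $\mathbb E|G|\le2s$, Jensen's inequality gives
$$\mathbb E(|x_K|-s)_+\ge\mathbb E(|x_0|-4s)_+\ge cs^{-1/6}.$$
Inequality (13) with $\phi(x)=\frac12(|x|-s)_+$ yields $H(p_K|\nu)\ge cs^{-1/6}-Ce^{-s}$. Taking $s$ equal to $K$ plus a large constant, we get $H(p_K|\nu)\ge c(1+K)^{-1/6}$. So at least order $\epsilon^{-6}$ steps are needed, whereas the printed bound is $O(\epsilon^{-5}\log^2(1/\epsilon))$.

## 6 Conclusion

The bound $O(K_0)$ follows from a single comparison with the diffusion and a moment estimate. Under an initial moment condition, it holds for ULA over the whole class of mixture locally smooth potentials exactly when $\ell+\alpha_N\le1$. Beyond that range it holds after a safeguard that is rarely activated. We have not tried to optimize the dependence on the dimension.

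## Appendix A. Divergences and standard facts

For probability densities $p,q$, let $H(p|q)=\int p\log(p/q)$ and $\chi^2(p|q)=\int p^2/q-1$. We use the chain rule, data processing and lower semicontinuity for $H$. We also use Pinsker's inequality $TV\le\sqrt{H/2}$ and the variational bound
$$H(p|\nu)\ge\mathbb E_p\phi-\log\mathbb E_\nu e^\phi. \tag{13}$$
Three further classical facts are needed.

*Decay of the diffusion.* The drift in (1) is continuous and satisfies $\langle\nabla U(x),x\rangle\ge-b$. So (1) has a non-explosive solution that is unique in law (Stroock and Varadhan, 1979, Chapter 10). Its semigroup $P_t$ is reversible for $\nu$, and Assumption 3 gives (Bakry et al., 2014, Theorem 4.2.5)
$$\chi^2(qP_S|\nu)\le e^{-2\gamma S}\chi^2(q|\nu). \tag{14}$$

*Girsanov's bound.* For $Z$ as in (6) and any probability law $q$,
$$H(\operatorname{Law}Z_S\,|\,qP_S)\le H(\operatorname{Law}Z_0\,|\,q)+\frac14\mathbb E\int_0^S|u_t|^2dt. \tag{15}$$
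No exponential integrability is required. If $\int_0^S|u_t|^2dt$ is bounded, the weight $\exp(-\frac1{\sqrt2}\int u\cdot dB-\frac14\int|u|^2dt)$ turns $Z$ into a solution of (1) with the same initial law. The chain rule and data processing then give (15). In general, let $Z$ follow (1) after $\int_0^t|u_s|^2ds$ reaches $n$, and use lower semicontinuity as $n\to\infty$.

*Gaussian concentration.* If $\phi$ is $\Lambda$-Lipschitz and $\xi\sim N(0,I)$, then (Boucheron et al., 2013, Theorem 5.5)
$$\mathbb Ee^{\phi(\xi)}\le e^{\mathbb E\phi(\xi)+\Lambda^2/2}. \tag{16}$$

## Appendix B. Proofs under a Poincaré inequality

### B.1 Proof of Lemma 1

We may assume that the right side is finite. Let $\mu=f\nu$ be the law of $Z_0$, and put
$$\tau=e^{-2\gamma S},\qquad w=\frac1{1+\tau f},\qquad z=\mathbb E_\mu w\le1,\qquad q=\frac{w\mu}{z}.$$
Then $H(\mu|q)=\mathbb E_\mu\log(1+\tau f)+\log z$. Since $\tau fw^2=w-w^2$ and $\mathbb E_\mu w^2\ge z^2$, inequality (14) shows that $q_S=qP_S$ satisfies
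$$\chi^2(q_S|\nu)\le\frac{\mathbb E_\mu[\tau fw^2]}{z^2}\le\frac1z-1.$$
For $p=\operatorname{Law}Z_S$, Jensen's inequality gives
$$H(p|\nu)=2H(p|q_S)+\mathbb E_p\log\frac{q_S^2}{p\nu}\le2H(p|q_S)+\log\int\frac{q_S^2}{\nu}\le2H(p|q_S)-\log z.$$
Now insert (15). The terms in $z$ add up to $\log z\le0$, and the remaining terms are the claimed bound. ∎

### B.2 Proof of Lemma 2

Let $F_k=\sqrt{1+|x_k|^2}$ and $M=1+L^2+2a+b$. Expanding the square in (7), and using (8) and $F_k^{\bar\beta}\le1+|x_k|^{\bar\beta}$, we get
$$\mathbb E[F_{k+1}^2\mid x_k]\le(1+2L^2\eta^2)F_k^2+2\eta\big(Md-aF_k^{\bar\beta}\big).$$
Put $\rho=(2Md/a)^{1/\bar\beta}\ge1$. Since $F_{k+1}\le(F_{k+1}^2+F_k^2)/(2F_k)$, $F_k\ge1$ and $\bar\beta\ge1$,
$$\mathbb E[F_{k+1}\mid x_k]\le(1+L^2\eta^2)F_k-\tfrac a2\eta+Md\eta\,\mathbf 1_{\{F_k<\rho\}}.$$

Set $\lambda_k=\frac a4(1+L^2\eta^2)^{-k}$. Because $K\eta^2\le1$, we have $c\le\lambda_k\le a/4$ for $k\le K$. Given $x_k$, the variable $F_{k+1}$ is a $\sqrt{2\eta}$-Lipschitz function of $\xi_k$. So (16) gives, for $k<K$,
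$$\mathbb E[e^{\lambda_{k+1}F_{k+1}}\mid x_k]\le\exp\big(\lambda_kF_k-c\eta+Cd\eta\,\mathbf 1_{\{F_k<\rho\}}\big)\le e^{-c\eta}e^{\lambda_kF_k}+\eta e^{C\rho}.$$
The last step uses $d\eta\le1$ and $d\le\rho^2$.

Summing the geometric series gives $\mathbb E[e^{\lambda_kF_k}\mid x_0]\le e^G$, where $G=C(|x_0|+\rho)$. By Markov's inequality, $\mathbb P(\lambda_kF_k>G+y)\le e^{-y}$ for $y\ge0$. Hence $\lambda_k\|F_k\|_r\le\|G\|_r+C$, which proves the lemma. ∎

### B.3 Proof of Theorem 1

We allow any $m$, any admissible $g$, and any $r>m+1$ with $r\ge2m$. Under (9) and (10), we show that the chain (7) satisfies
$$H(p_K|\nu)\le\epsilon+2T\max_{k<K}\mathbb E|g(x_k)-\nabla U(x_k)|^2. \tag{17}$$
In Theorem 1 the condition $r\ge2m$ is automatic and $g=\nabla U$, so the last term vanishes.

Let $h=(\epsilon/(2D))^{1/\alpha}$ and $S=K\eta$. Since $T\ge1$ and $D\ge R^{2\alpha}$,
$$\eta\le h\le R^{-2}\le1/d,\qquad 1\le T\le S\le2T,\qquad K\eta^2\le2T\eta^\alpha\le1.$$
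Lemma 2 therefore gives $\|x_k\|_r\le CR$ for $k\le K$.

Write $\sqrt\eta\,\xi_k=B_{(k+1)\eta}-B_{k\eta}$. Take $\zeta\sim N(0,hI)$ independent of $(x_0,B)$ and known at time zero. For $k\eta\le t\le(k+1)\eta$, define
$$Z_t=x_k-(t-k\eta)g(x_k)+\sqrt2(B_t-B_{k\eta})+(1-t)_+\zeta.$$
The shift gives $Z_0=x_0+\zeta$ a bounded density and leaves the endpoint $Z_S=x_K$ unchanged. The process solves (6) with
$$u_t=v_t+\nabla U(x_k)-g(x_k),\qquad v_t=\nabla U(Z_t)-\nabla U(x_k)-\zeta\mathbf 1_{\{t<1\}}.$$
We bound the two terms of Lemma 1.

*The drift term.* Put $\delta_t=h$ for $t<1$ and $\delta_t=\eta$ for $t\ge1$. By (8) and $\sqrt d\le R$,
$$\|Z_t-x_k\|_r\le CR\sqrt{\delta_t},\qquad R\sqrt{\delta_t}\le1.$$
As $\ell+\alpha_i\le r/2$, Assumption 1 and Hölder's inequality give
$$\|\nabla U(Z_t)-\nabla U(x_k)\|_2\le CR^\ell\sum_i\big(R\sqrt{\delta_t}\big)^{\alpha_i}\le CR^{\ell+\alpha}\delta_t^{\alpha/2}.$$
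Also $\mathbb E|\zeta|^2=dh\le(R^2h)^\alpha$. Thus
$$\mathbb E\int_0^S|v_t|^2dt\le CR^{2\ell+2\alpha}(h^\alpha+2T\eta^\alpha)\le C\epsilon/C_2,$$
with $C$ independent of $C_1$ and $C_2$. Fix $C_2$ so that this is at most $\epsilon/2$.

*The initial term.* Normalize $U(0)=0$. By Assumption 2, the radial derivative of $U$ is at least $a/2$ when $|x|\ge\max(1,2b/a)$. With (5), this gives
$$\tfrac a2|x|-C\le U(x)\le C(1+|x|^{m+1}).$$
Bounding $|x|$ below by $d^{-1/2}$ times its $\ell^1$ norm, we get $\int e^{-U}\le C(4\sqrt d/a)^d$. The Lebesgue density of $Z_0$ is at most $h^{-d/2}$. Its density $f$ with respect to $\nu$ therefore satisfies
$$\log f(Z_0)\le A+W,\qquad A=Cd\log(2R/\epsilon),\qquad W=C|Z_0|^{m+1}.$$
Use $\log(1+e^{y+y'})\le y_++e^{y'}$, and then $(W-s)_+\le W^{1+1/\theta}s^{-1/\theta}$. Since $(m+1)(1+1/\theta)=r$,
$$\mathbb E\log\big(1+e^{-2\gamma S}f(Z_0)\big)\le\mathbb E(W-\gamma T)_++e^{A-\gamma T}\le\frac{CR^r}{(\gamma T)^{1/\theta}}+e^{A-\gamma T}.$$
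The first summand equals $CC_1^{-1/\theta}\epsilon$. For the second, $d\le R^{m+1}$ implies
$$A+\log(8/\epsilon)\le CR^{m+1}(R^{m+1}/\epsilon)^\theta=C\gamma T/C_1.$$
Fix $C_1$ so large that both summands are at most $\epsilon/8$.

Since $\frac12|u_t|^2\le|v_t|^2+|g(x_k)-\nabla U(x_k)|^2$, Lemma 1 now gives (17).

*The number of steps.* For the largest $\eta$ we have $K\le2T(2TD/\epsilon)^{1/\alpha}$, which is (11). Let $m\le1$ and $r=m+2$. Then $\theta=m+1$, $\bar\beta=\beta$ and $2+2\ell/\alpha\le(m+2)(1+1/\alpha)$, so
$$K\le C\Big(\frac{R^{(m+2)^2}}{\gamma\,\epsilon^{m+1}}\Big)^{1+1/\alpha}\epsilon^{-1/\alpha}.$$
Under (4), $R^{m+2}=O(d^{\lceil(m+2)/\beta\rceil})$, and hence $K=O(K_0)$. ∎

## Appendix C. Proof of the extended result

The drift $g_\eta$ is admissible, because $L\ge a$ and both $|x|^\beta$ and $|x|^2$ are at least $|x|^{\bar\beta}-1$. If $C_3\ge C_2$, then $D'\ge D$, so (17) applies.

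Wherever $g_\eta\ne\nabla U$, we have $|g_\eta|\le|\nabla U|$ and $\eta|\nabla U|^2\ge1$. Therefore, at every point,
$$|g_\eta-\nabla U|^2\le4\eta^\alpha|\nabla U|^{2+2\alpha},\qquad \mathbf 1_{\{g_\eta\ne\nabla U\}}\le\eta^{1+\alpha}|\nabla U|^{2+2\alpha}.$$
Since $2m(1+\alpha)\le r$, Lemma 2 and (5) give $\mathbb E|\nabla U(x_k)|^{2+2\alpha}\le CR^{2m(1+\alpha)}$. Hence the last term of (17) and the sum $\sum_{k<K}\mathbb P(g_\eta(x_k)\ne\nabla U(x_k))$ are both at most
$$CT\eta^\alpha R^{2m(1+\alpha)}\le C\epsilon/C_3.$$
This is at most $\epsilon$ for large $C_3$, which proves part 1. With Pinsker's inequality, it also proves part 2.

For part 3, note that $\theta=(m+1)/(3m-1)<1$. Thus $T\le C_1R^{2m+2}/(\gamma\epsilon)$, and
$$K\le C\Big(\frac{R^{4m+2}}{\gamma\,\epsilon}\Big)^{1+1/\alpha}\epsilon^{-1/\alpha}.$$
As $R=O(d^{1/\bar\beta})$, it remains to check that $(4m+2)/\bar\beta\le\lceil(m+2)/\beta\rceil(m+2)$. For $\beta\le2$, this follows from $4m+2\le(m+2)^2$. For $\beta>2$, the left side is $2m+1$, and the ceiling is at least $2$ because $\beta\le m+1$. ∎
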